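\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{defn}{Definition}[section]

\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bfg}{\boldsymbol{g}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\Ar}{{\mathcal A}_{\rho}}
\newcommand{\W}{{\mathcal W}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\pf}{\noindent{\bf Proof}\quad}
\newcommand{\bx}{\hfill$\Box$}

\begin{document}

\title{A sharp threshold for input retrieval from a windowed Fourier series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bfg$ be a random Fourier series and let $\bff$ be the output of a minimum-phase moving average of its coefficients, with the scaling used in the example of Howlett and Torokhti. We ask whether their optimal filter $X$ recovers $\bfg$ when the proximate observation is a finite, deterministically windowed Fourier series for $\bff$. Suppose the impulse response satisfies $\sum|h_k|e^{\rho(k)}<\infty$ for a suitably regular concave weight $\rho$. If $\int_1^\infty\rho(y)y^{-3/2}dy$ diverges, one smooth window of length $n$ gives mean square error $O(1/n)$ for every such system. No linear estimate from $n$ coefficients has a better order. If the integral converges, we construct such a system for which every window leaves an error of at least half the variance of $\bfg$, although $\bff$ determines $\bfg$ exactly. For $\rho(y)=y^\beta$ the threshold is $\beta=1/2$.
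\end{abstract}

\section{Introduction}
\label{intro}

The optimal linear filter $X=E_{\bfg\bff}{E_{\bff\bff}}^{\dag}$ for estimating a random function $\bfg$ from a random function $\bff$ is in general unbounded, and $\bff$ need not take values in its domain. Howlett and Torokhti \cite{ht} keep $X$ fixed and replace $\bff$ by a proximate function. In their general solution this is a partial sum of the expansion of $\bff$ in eigenvectors of $E_{\bff\bff}$. In their application to input retrieval the eigenvectors are not computed, and the calculation is made in the Fourier basis in which the system is given.

In that basis ordinary partial sums can fail. For the system in \cite{ht} they are no better than the estimate zero, but a triangular taper repairs them (Section~\ref{ex}). One might hope that some taper always works, so that the eigenvectors are never needed. We determine when this is so.

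\begin{prob}
\label{p1}
A window is a finitely supported, non-random, complex sequence $t=\{t_k\}$. For the system $(\ref{sys})$ below, with $\bff=\{f_k\}$, put $\bff_t=\{t_kf_k\}$. Find the rates of decay of the impulse response which guarantee that
$$
{\mathcal E}(t)=\E[\|X\bff_t-\bfg\|^2]
$$
can be made arbitrarily small. The window may depend on the system. \bx
\end{prob}

\subsection{The system.}

Let $\omega_0,\omega_1,\ldots$ be independent and uniformly distributed on $[-1,1]$. We use only that they are uncorrelated, with mean $0$ and variance $1/3$. Let $h(z)=\sum_{j\ge0}h_jz^j$ with $\sum|h_j|<\infty$. Identify a function with its sequence of Fourier coefficients and define random elements $\bff,\bfg$ of $\ell^2$ by
\begin{equation}
\label{sys}
f_k=\frac1{2k+1}\sum_{j\ge0}h_j\omega_{k+j},\qquad g_k=\frac{(-1)^k}{k+1}\,\omega_k\qquad(k\ge0).
\end{equation}
Thus $\E[\|\bfg\|^2]=\pi^2/18$. The example in \cite[Section 11]{ht} is $h(z)=1+z$, with the zero coordinates of $\bff$ omitted. We assume that the system has minimum phase, that is, $h$ is an outer function. By Beurling's theorem this says exactly that each $\omega_k$ lies in the closed linear span of the outputs.

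\subsection{The filter.}

Write (\ref{sys}) as $\bff=A\omega$ and $\bfg=B\omega$. The matrices $A,B$ are Hilbert--Schmidt operators on $\ell^2$, with $E_{\bff\bff}=AA^*/3$ and $E_{\bfg\bff}=BA^*/3$. The operator $A$ is injective because $h$ is outer. Its range contains all finitely supported sequences because it is upper triangular with non-zero diagonal. Hence $E_{\bfg\bff}{E_{\bff\bff}}^{\dag}$ is the restriction of $BA^{-1}$ to the range of $AA^*$. We take $X=BA^{-1}$, whose matrix is upper triangular with
\begin{equation}
\label{mat}
X_{ik}=(-1)^i\,\frac{2k+1}{i+1}\,c_{k-i}\quad(k\ge i),\qquad\text{where}\quad\frac1{h(z)}=\sum_{j\ge0}c_jz^j.
\end{equation}
For $h=1+z$ this is the matrix that \cite{ht} applies to finitely supported sequences. Let $\Pi_n$ be the projection onto the first $n$ eigenvectors of $E_{\bff\bff}$. The operators $A^{-1}\Pi_nA$ are orthogonal projections increasing to the identity. Therefore $X\Pi_nx\to Xx$ on the range of $A$, and
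$$
\E[\|X\Pi_n\bff-\bfg\|^2]\to0.
$$
So the eigenvector procedure recovers the input for every system considered here.

\section{The main results}
\label{mr}

A {\em weight} is a continuous, increasing, concave function $\rho$ on $[0,\infty)$ such that $\rho(0)=0$, $\rho(e^s)$ is convex in $s$, and $\rho(y)/\log y\to\infty$ as $y\to\infty$. Let $\Ar$ be the space of power series with $\|h\|_\rho=\sum|h_k|e^{\rho(k)}<\infty$. It is a Banach algebra because $\rho$ is subadditive. Put
$$
I(\rho)=\int_1^\infty\rho(y)\,y^{-3/2}\,dy.
$$

\begin{thm}
\label{t1}
Let $\rho$ be a weight with $I(\rho)=\infty$ and let $h\in\Ar$ be outer. Let $\psi\in C^\infty[0,\infty)$ satisfy $\psi(0)=1$ and vanish on $[1,\infty)$. For $n\ge1$ the window $t_k=\psi(k/n)$ gives
$$
\frac1{3(n+1)}\le{\mathcal E}(t)\le\frac{C(h,\psi)}n.
$$
The lower bound holds for every linear estimate based on $n$ coordinates of $\bff$. \bx
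\end{thm}

The principal result is that the hypothesis on $\rho$ cannot be relaxed, even if we give up the rate and design the window for the system.

\begin{thm}
\label{t2}
Let $\rho$ be a weight with $I(\rho)<\infty$ and let $\epsilon>0$. There is an outer function $h\in\Ar$ with real coefficients such that every window $t$ satisfies
$$
{\mathcal E}(t)\ge(3/5-\epsilon)\,\E[\|\bfg\|^2].
$$
\bx
\end{thm}

For $\rho(y)=y^\beta$ with $0<\beta\le1$, Theorem~\ref{t1} applies when $\beta\ge1/2$ and Theorem~\ref{t2} when $\beta<1/2$. For $\rho(y)=\sqrt y/\log^\beta(y_0+y)$ with $\beta>0$ and $y_0$ large, the two ranges are $\beta\le1$ and $\beta>1$.

The same threshold governs the retrieval of a single linear functional of the input. Write $[\varphi]_k$ for the $k$th Taylor coefficient of $\varphi$ at the origin, and $H^2$ for the Hardy space.

\begin{cor}
\label{c1}
Let $\rho$ be a weight. If $I(\rho)=\infty$ and $h\in\Ar$ is outer, then each $u\in H^2$ lies in the closed linear span of $\{z^kh:[u/h]_k\ne0\}$. If $I(\rho)<\infty$, there are an outer $h\in\Ar$ and a non-zero $u\in H^2$ which is orthogonal to this span. \bx
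\end{cor}

In the second case $\sum[u]_k\omega_k$ is a mean square limit of linear combinations of the outputs. Yet it is uncorrelated with every output that occurs in its formal expansion $\sum(2k+1)[u/h]_kf_k$.

\section{Structure of the paper}

Section~\ref{pw} describes earlier work. Section~\ref{pre} expresses the error in $H^2$ and gives a lower bound by duality. Theorem~\ref{t1} is proved in Section~\ref{qa}. Sections~\ref{ef} and~\ref{tp} supply the functions used in the main construction, which occupies Section~\ref{red}. Theorem~\ref{t2} and Corollary~\ref{c1} are deduced in Section~\ref{sol}. Section~\ref{ex} returns to the example of \cite{ht}.

\section{Previous work}
\label{pw}

Truncation along the eigenvectors of the auto-covariance is used in \cite{ht} and by Klebanov, Sprungk and Sullivan \cite{kss}. The rows of (\ref{mat}) are the autoregressive series of prediction theory. Bloomfield \cite{blo} studied the mean square convergence of these series, and Huang, Kerman and Weit \cite{hkw} studied their Abel summability.

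The closest negative results concern Taylor series in de Branges--Rovnyak spaces ${\mathcal H}(b)$. El-Fallah et al.\ \cite{efk} showed that Abel summation can fail there. Mashreghi, Paris\'e and Ransford \cite{mpr} extended this to further methods. Ransford \cite{ran} recently constructed such a space, with dense polynomials and bounded monomials, in which some function is outside the closed span of its Taylor partial sums. Baranov, Belov and Borichev \cite{bbb} had earlier found complete and minimal systems of exponentials that are not hereditarily complete, which is the property considered in Corollary~\ref{c1}. So the failure of all summation methods is a known phenomenon in related settings.

Our problem is dual to summation in the space ${\mathcal H}(b)$ whose Pythagorean pair satisfies $b/a=1/h$. The monomials in that space are bounded only if $1/h\in H^2$. A smooth $h$ with this property has no zeros on the circle, and then partial sums converge. Thus the example in \cite{ran} does not come from a smooth transfer function. The contribution here is the exact smoothness threshold. I know of no earlier example in which all windows fail and $h$ is $C^\infty$ on the closed disc.

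The condition $I(\rho)=\infty$ is Carleson's condition for quasianalyticity in the disc \cite{car}. Lemma~\ref{lqa} and the existence of flat functions as in Lemma~\ref{lef} belong to that classical theory, and Lemmas~\ref{lcut} and~\ref{lrem} are standard approximation theory. We prove them in the forms we need. The new step is Lemma~\ref{key}. The passage to the limit in Section~\ref{sol} is the usual nested ball argument of the Baire category method.

\section{Preliminaries}
\label{pre}

Let $\D$ be the open unit disc and $\T$ the unit circle, with points $z=e^{ix}$, $|x|\le\pi$. We write $\widehat\varphi(k)$ for Fourier coefficients on $\T$. For a quotient by a singular inner function these differ from the Taylor coefficients $[\varphi]_k$, and the construction depends on that difference. Put $\partial=z\,d/dz$, which is $-i\,d/dx$ on $\T$. The norm in $L^2(\T,dx/2\pi)$ is $\|\cdot\|_2$, and we use the bilinear pairing $(u,v)=\frac1{2\pi}\int uv\,dx$. Let $\W\subset H^2$ be the Hilbert space with norm
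$$
\|u\|_*^2=\sum_{k\ge0}(k+1)^2|[u]_k|^2=\|u+\partial u\|_2^2.
$$
The inclusion $\Ar\subset\W$ is continuous.

The map $u\mapsto\sqrt3\sum[u]_k\omega_k$ is an isometry of $H^2$ into the square-integrable random variables. It takes $z^kh$ to $\sqrt3(2k+1)f_k$. Hence (\ref{mat}) gives
\begin{equation}
\label{err}
3\,{\mathcal E}(t)=\sum_{i\ge0}\frac{\|R_tz^i-z^i\|_2^2}{(i+1)^2},\qquad\text{where}\quad R_tu=\sum_kt_k[u/h]_k\,z^kh.
\end{equation}
Each $R_t$ is a bounded operator of finite rank on $H^2$.

\begin{lem}
\label{ldual}
Let $\Gamma$ be a set of non-negative integers. Suppose $u_l\in\W$ and $v_l\in L^2(\T)$, for $1\le l\le L$, satisfy
\begin{equation}
\label{disj}
[u_l/h]_k=0\quad(k\in\Gamma),\qquad(z^kh,v_l)=0\quad(k\ge0,\ k\notin\Gamma).
\end{equation}
If the denominator below is non-zero, then every window satisfies
$$
3\,{\mathcal E}(t)\ge{\mathcal J}(u,v):=\frac{|\sum_l(u_l,v_l)|^2}{\sum_i(i+1)^2\|\sum_l[u_l]_iv_l\|_2^2}.
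$$
\bx
\end{lem}

\pf By (\ref{disj}) we have $(R_tu_l,v_l)=0$. Therefore
$$
\sum_l(u_l,v_l)=\sum_i\Big(z^i-R_tz^i,\ \sum_l[u_l]_iv_l\Big).
$$
Apply the Cauchy--Schwarz inequality and (\ref{err}). \bx

\medskip
The denominator equals $\sum_{l,l'}\langle u_l,u_{l'}\rangle_*\langle v_l,v_{l'}\rangle_2$, so ${\mathcal J}$ is continuous where it is defined.

\section{The quasianalytic case}
\label{qa}

\begin{lem}
\label{lqa}
If $I(\rho)=\infty$, a non-zero $h\in\Ar$ has finitely many zeros on $\T$, each of finite order. \bx
\end{lem}

\pf Otherwise the smooth function $h|_\T$ has a zero $\zeta$ of infinite order, so that $\sum_kk^jh_k\zeta^k=0$ for all $j\ge0$. All derivatives of $G(x)=\sum h_k\zeta^k\cos(x\sqrt k)$ then vanish at $0$. Also $|G^{(j)}|\le\|h\|_\rho M_j$ on ${\mathbb R}$, where $M_j=\sup_{y\ge0}y^je^{-\rho(y^2)}$ is logarithmically convex and $M_0=1$. Put $q(y)=\sup_jy^j/M_j$. The Denjoy--Carleman theorem \cite[Theorem 19.11]{rud} says that such a function vanishes identically if $\int_1^\infty y^{-2}\log q(y)\,dy=\infty$.

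Let $\varphi(s)=\rho(e^{2s})$, let $\alpha\ge0$ be a subgradient of $\varphi$ at $s_0\ge0$, and put $j=\lfloor\alpha\rfloor$. For $s\ge0$ we have $js-\varphi(s)\le\alpha s_0-\varphi(s_0)$. For $s<0$ we have $js-\varphi(s)\le0\le\alpha s_0-\varphi(s_0)+\varphi(0)$. Hence $\log q(e^{s_0})\ge\varphi(s_0)-s_0-\varphi(0)$, and the integral diverges with $I(\rho)$. So $G=0$. Uniqueness for Fourier--Stieltjes transforms gives $h=0$, a contradiction. \bx

\medskip
\noindent{\bf Proof of Theorem~\ref{t1}}\quad By Lemma~\ref{lqa} we can write $h=pH$, where $p$ is a polynomial with all its zeros on $\T$, and $H$ is holomorphic in $\D$ and is smooth and zero-free on $\overline\D$. Put $d=\max(1,\deg p)$. The rational function $\partial^jp/p$ has poles only on $\T$, of order at most $j$. The Leibniz rule therefore gives
$$
c_l=O((1+l)^{d-1}),\qquad[\partial^qh/h]_l=O((1+l)^{q-1})\quad(q\ge1).
$$
We have $R_tz^i=\sum_{l\ge0}r_{il}z^{i+l}$ with $r_{il}=\sum_{j=0}^lh_jc_{l-j}\psi((i+l-j)/n)$. Taylor's formula at $(i+l)/n$ gives
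$$
r_{il}=\sum_{q<d}\frac{(-1)^q\psi^{(q)}((i+l)/n)}{q!\,n^q}\,[\partial^qh/h]_l+O\big(n^{-d}(1+l)^{d-1}\big).
$$
So $r_{il}=\psi(i/n)\delta_{l0}+O(1/n)$ for $l\le2n$. For $l>2n$ only terms with $j>l/2$ occur in $r_{il}$, and the rapid decay of $h_j$ gives $r_{il}=O(l^{-2})$. These bounds are uniform in $i$ and $n$. Consequently
\begin{equation}
\label{unif}
\|R_tz^i-\psi(i/n)z^i\|_2^2\le C/n,\qquad\|R_t\|\le\sum_l\sup_i|r_{il}|\le C.
\end{equation}
Since $|1-\psi(i/n)|\le C\min(1,i/n)$, the upper bound follows from (\ref{err}).

The coordinates of a linear estimate based on $n$ outputs correspond to elements of an $n$-dimensional subspace of $H^2$. If $\Pi$ is the projection onto it, the numbers $\|\Pi z^i\|_2^2$ lie in $[0,1]$ and have sum $n$. Three times the error is therefore at least $\sum_i(1-\|\Pi z^i\|_2^2)(i+1)^{-2}\ge\sum_{i\ge n}(i+1)^{-2}\ge1/(n+1)$. \bx

\section{The elementary factors}
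\label{ef}

In this section and the next two we assume $I(\rho)<\infty$. For $0\le r\le1$ put
$$
K_r(z)=\frac{1+rz}{1-rz},\qquad\sigma_m=\exp(-mK_1).
$$
Thus $\sigma_m$ is the singular inner function with an atom of mass $m$ at $1$. Since $\sum2^{-j}\rho(4^j)<\infty$, we can choose summable $\alpha_j>0$ with $2^j\alpha_j/\rho(4^j)\to\infty$. Define
$$
\Theta=\sum_{j\ge1}\alpha_jK_{1-2^{-j}}.
$$
This function is holomorphic off $[1,\infty)$ and has positive real part in $\D$. The mean of $\re\Theta$ on $\T$ is $\Theta(0)$, so $e^{-\Theta}$ is outer. Dominated convergence gives
\begin{equation}
\label{small}
|\Theta(z)|\le\Theta(|z|)=o(1/(1-|z|))\qquad(|z|\uparrow1).
\end{equation}
For $2^{-j-1}<|x|\le2^{-j}$ we have $\re K_{1-2^{-j}}(e^{ix})\ge2^{j-1}$ and $\rho(x^{-2})\le4\rho(4^j)$. Hence, for each $\tau>0$,
\begin{equation}
\label{flat}
\frac{\re\Theta(e^{ix})}{\rho(x^{-2})}\to\infty\quad(x\to0),\qquad|e^{-\tau\Theta(e^{ix})}|\le C_\tau x^2.
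\end{equation}
If $\arg z=x\ne0$ then $|1-rz|\ge|x|/\pi$, whatever the modulus of $z$. So, uniformly in $r$,
\begin{equation}
\label{der}
|K_r'(z)|+|\Theta'(z)|\le Cx^{-2}.
\end{equation}

\begin{defn}
An elementary factor is a function $\exp(-\tau\Theta(\bar\zeta z)-mK_r(\bar\zeta z))$ with $\tau>0$, $m\ge0$, $0\le r\le1$ and $\zeta\in\T$. \bx
\end{defn}

\begin{lem}
\label{lef}
Each elementary factor belongs to $\Ar$ and depends continuously on $(\tau,m,r,\zeta)$ in the norm of $\Ar$. \bx
\end{lem}

\pf The Taylor coefficients depend continuously on the parameters, and $\sum e^{-\rho(k)}<\infty$. So it suffices to bound the $k$th coefficient by $Ce^{-2\rho(k)}$, uniformly on compact sets of parameters. We may take $\zeta=1$. Call the factor $G$.

The function $\varepsilon(x)=2x^2\rho(x^{-2})$ is non-decreasing in $|x|$ and tends to $0$ with $x$. Hence $z(x)=e^{ix+\varepsilon(x)}$ describes a rectifiable closed curve. On the segment from $e^{ix}$ to $z(x)$, (\ref{der}) and (\ref{flat}) give
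$$
-\log|G|\ge\tau\re\Theta(e^{ix})-C\rho(x^{-2})\ge2\rho(x^{-2})-C'.
$$
So $G$ is bounded inside the curve, and Cauchy's formula may be used on it. There
$$
|G(z)z^{-k-1}|\le C\exp\big(-2(1+kx^2)\rho(x^{-2})\big)\le Ce^{-2\rho(k)},
$$
because concavity gives $\rho(k)\le(1+k/y)\rho(y)$ for all $y>0$. \bx

\section{Some trigonometric polynomials}
\label{tp}

For $0<a\le1$ and an integer $\lambda\ge1$ put $d=\lfloor9\lambda/a\rfloor$ and $\delta=(2d+1)e^{-2\lambda}$.

\begin{lem}
\label{lcut}
There are trigonometric polynomials ${\mathcal F}_a$ and $\chi_a$ of degree at most $d$ with the following properties.
\begin{enumerate}
\item ${\mathcal F}_a$ has mean $1$, $0\le{\mathcal F}_a\le2d+1$, and ${\mathcal F}_a\le\delta$ for $|x|\ge a$.
\item $0\le\chi_a\le1$, with $1-\chi_a\le\delta$ for $|x|\le a$ and $\chi_a\le\delta$ for $|x|\ge3a$. In both these ranges $|\partial\chi_a|\le\delta$. Everywhere $|\partial\chi_a|\le d$. \bx
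\end{enumerate}
\end{lem}

\pf Put $p=\lceil e\pi/a\rceil$. The polynomial $(\sin(px/2)/(p\sin(x/2)))^{2\lambda}$ has degree at most $d$ and maximum $1$, so its mean is at least $1/(2d+1)$. It is at most $e^{-2\lambda}$ for $|x|\ge a$. Divide it by its mean to obtain ${\mathcal F}_a$, and put $\chi_a(x)=\frac1{2\pi}\int_{x-2a}^{x+2a}{\mathcal F}_a$. \bx

\medskip
The next lemma lets us make a function very small on an arc without changing its first Taylor coefficients. The price is a singular inner denominator.

\begin{lem}
\label{lhole}
Let $a\le1/18$, let $N\ge0$ be an integer, and suppose $\delta\le1$ and $\mu\ge81a^2(N+d+1)$. There is a trigonometric polynomial $R$, with frequencies in $[-d,N]$ and coefficients of modulus at most $2\sqrt\delta$, such that $U_0=\sigma_\mu(1-\chi_a)+R$ satisfies $U_0-\sigma_\mu\in z^{N+1}H^\infty$. \bx
\end{lem}

\pf Let $R$ be the part of the Fourier series of $\sigma_\mu\chi_a$ with frequencies at most $N$. Only the bound on its coefficients needs proof. The function $\varphi=z^d\chi_a$ is a polynomial. For $-d\le k\le N$,
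$$
\widehat R(k)=\frac1{2\pi i}\oint\sigma_\mu(z)\varphi(z)z^{-k-d-1}\,dz,
$$
where we integrate over the boundary of $\{z\in\D:|1-z|>9a\}$. On the part in $\T$ the integrand has modulus at most $\delta$. On the remaining arc $|z|\ge1/2$, so $-\log|z|\le1-|z|^2$. Also $|\sigma_\mu(z)|=\exp(-\mu(1-|z|^2)/(81a^2))$ there. Hence $|\sigma_\mu z^{-k-d-1}|\le1$. At a point of this arc the harmonic measure of $\{|x|\le3a\}$ is at most $\frac{6a}{2\pi}\cdot\frac{18a}{(6a)^2}<\frac12$. Subharmonicity of $\log|\varphi|$ gives $|\varphi|\le\sqrt\delta$. The contour has length less than $4\pi$, and the bound follows. \bx

\medskip
The last lemma is the dual form of a Remez type inequality.

\begin{lem}
\label{lrem}
Let $0<\theta\le1$ and let $\ell\ge1$ be an integer. There is a signed measure $\nu$ on $[-\theta/2,\theta/2]$ with $\int e^{ijx}d\nu=\delta_{j0}$ for $|j|\le\ell$ and $\|\nu\|\le(2\pi e/\theta)^{2\ell}$. \bx
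\end{lem}

\pf Take the nodes $x_i=i\theta/(2\ell)$ for $|i|\le\ell$. Give $x_i$ a mass equal to the mean on $\T$ of the Lagrange polynomial $\prod_{j\ne i}\sin((x-x_j)/2)/\sin((x_i-x_j)/2)$. Interpolation is exact in degree $\ell$, which gives the moments. The mass at $x_i$ has modulus at most $(2\pi\ell/\theta)^{2\ell}/((\ell+i)!(\ell-i)!)$. These bounds sum to $(4\pi\ell/\theta)^{2\ell}/(2\ell)!\le(2\pi e/\theta)^{2\ell}$. \bx

\section{Reduction of the singular mass}
\label{red}

Conditions (\ref{disj}) are easily met when $h$ has a singular inner factor. We show that almost all of this factor can be removed by a small perturbation, provided one block of integers is added to $\Gamma$.

Fix $L\ge1$. Given a finite set $Z\subset\T$, write $\varphi^\#(z)=\prod_{\zeta\in Z}\varphi(\bar\zeta z)$.

\begin{defn}
\label{conf}
A configuration consists of the following.
\begin{enumerate}
\item A finite non-empty set $Z$ of roots of unity, closed under conjugation, and a function $S=\sigma_m^\#$ with $m>0$.
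\item An outer function $G=G_*\cdot(e^{-\tau\Theta})^\#$ with real coefficients, where $\tau>0$ and $G_*$ is a finite, possibly empty, product of elementary factors with $r<1$.
\item A finite set $\Gamma$ of non-negative integers, polynomials $w_l$ and trigonometric polynomials $q_l$, for $1\le l\le L$, such that
\begin{equation}
\label{con}
[w_l/S]_k=0\quad(k\in\Gamma),\qquad\widehat{Gq_l}(-k)=0\quad(k\ge0,\ k\notin\Gamma).
\end{equation}
\end{enumerate}
Its mass is $m|Z|$. Its point in ${\mathcal X}=\Ar\times\W^L\times L^2(\T)^L$ is $(h,u,v)$, where $h=GS$, $u_l=Gw_l$ and $v_l=q_l/S$. \bx
\end{defn}

For this point, (\ref{con}) is the same as (\ref{disj}).

\begin{lem}
\label{key}
Given a configuration and $\epsilon>0$, there is a configuration with index set $\widetilde\Gamma\supseteq\Gamma$ and mass less than $\epsilon$ whose point is within $\epsilon$ of the given point. \bx
\end{lem}

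The proof occupies the rest of this section. The plan is as follows. We spread each atom of $S$ over an arc of length about $1/n$. This replaces $w_l/S$ by a polynomial of degree less than $N_1\asymp n^2$, which is exponentially large on the arcs. By changing only positive frequencies and frequencies in a block $[-N_2,-N_1]$, we move the part of $Gq_l$ on these arcs to a periodic set of small density $\theta/\pi$. Lemma~\ref{lhole} then suppresses the polynomial on that set, using new atoms whose total mass is proportional to $\theta$.

The new $\widetilde G$, $\widetilde S$ and $\widetilde\Gamma$ will not depend on $l$, so we omit this index. Put $J=|Z|$ and let the integer $N_0$ exceed all elements of $\Gamma$ and the degrees of all $w_l,q_l$. We fix $0<\eta<1$, let $n\to\infty$, and finally let $\eta\to0$. Implied constants may depend on everything except $n$ and $z$.

\subsection{The parameters.}

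Choose the following numbers in the order given. None depends on $n$.
\begin{enumerate}
\item Integers $\Lambda>J(2m+5)$ and $T>10mJ$.
\item $Y=\max(1,8m/\eta)$ and $\gamma=\eta/Y<1$.
\item $\theta>0$ with $m\theta<\eta/4$ and $3\cdot10^4\Lambda Y\theta<\eta$.
\item An integer $P\ge\max(T,J)$, with $\zeta^P=1$ for all $\zeta\in Z$, so large that
\begin{equation}
\label{P}
2T\log(2\pi e/\theta)\le\gamma P\qquad\text{and}\qquad\frac1{2\pi}\int_{I_2}mp_1(s)\,ds<\eta/4.
\end{equation}
\end{enumerate}
Here
$$
p_y(s)=\frac{2y}{y^2+s^2},\qquad I_j=\{s\in{\mathbb R}:\dist(Ps,2\pi{\mathbb Z})\le j\theta\}\quad(j=1,2).
$$
The second condition in (\ref{P}) can be met because its left side tends to $2m\theta/\pi$ as $P\to\infty$. The choice of $Y$ gives $mp_1\le\eta p_Y/4$ for $|s|\ge Y$, and $\frac1{2\pi}\int_{|s|\ge Y}mp_1<\eta/4$.

Take an even continuous function $W$ with $0\le W\le mp_1$, which vanishes on $I_1$ and for $|s|\ge2Y$, and equals $mp_1$ on $[-Y,Y]\setminus I_2$. As $y\to0$ the Poisson integrals $W*p_y/2\pi$ converge uniformly to $W$, and they are $O(y/s^2)$ for $|s|\ge4Y$. So they converge in the norm $\sup|\cdot|/p_Y$. For fixed $y$ their Riemann sums converge in the same norm. Adding $\eta p_Y$ to a suitable symmetric Riemann sum, we obtain a finite symmetric sum
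\begin{equation}
\label{V}
V(s)=\sum_j\mu_jp_{y_j}(s-s_j),\qquad\mu_j>0,\qquad W+\tfrac34\eta p_Y\le V\le W+\tfrac54\eta p_Y.
\end{equation}
Integration shows that $m_1=\sum\mu_j$ satisfies $m\le m_1\le m+2\eta$.

\subsection{The new transfer function.}

For a large integer $n$ define
\begin{gather*}
G_1=\exp(-mK_{e^{-1/n}}),\qquad G_3=\exp(-100J\eta K_{e^{-Y/n}}),\\
G_2(z)=\exp\Big(-\sum_j\mu_jK_{e^{-y_j/n}}(e^{-is_j/n}z)\Big).
\end{gather*}
These functions are holomorphic and zero-free near $\overline\D$, and are bounded by $1$ on it. Write $z=e^{is/n}$ with $|s|\le\pi n$. For fixed $y>0$ and $s'$ we have, uniformly in $s$,
\begin{align*}
\frac1n\re K_{e^{-y/n}}(e^{i(s-s')/n})&=\frac{\sinh(y/n)}{2n[\sinh^2(y/2n)+\sin^2((s-s')/2n)]}\\
&=(1+o(1))\,\beta_n(s)\,p_y(s-s'),
\end{align*}
where $\beta_n(s)=(s/2n)^2/\sin^2(s/2n)=1+O(s^2/n^2)$. To check this, consider $|s|\le\sqrt n$ and $|s|>\sqrt n$ separately. Thus $-n^{-1}\log|G_2|=\beta_n(V+o(p_Y))=V+o(1)$. The same holds for $G_1$ and $G_3$ with $V$ replaced by $mp_1$ and $100J\eta p_Y$. Now $\eta p_Y\le2\gamma$ everywhere, and $\eta p_Y\ge2\gamma/37$ for $|s|\le6Y$. So for large $n$, (\ref{V}) gives
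\begin{align}
|G_1|,\ |G_2|&\ge e^{-(2m+5)n}&&\text{for all }s,\label{e1}\\
|G_2|&\le|G_1|&&\text{for }s\notin I_2\cap[-Y,Y],\label{e2}\\
|G_2|&\ge e^{-3\gamma n}&&\text{for }s\in I_1,\label{e3}\\
|G_3|&\le|G_2|&&\text{for }|s|\ge2Y,\label{e4}\\
|G_3|&\le e^{-5J\gamma n}&&\text{for }|s|\le6Y.\label{e5}
\end{align}

Put
$$
M=Pn,\qquad N_1=Tn^2,\qquad N_2=\lceil19\Lambda Pn^2/\theta\rceil,\qquad\mu=10^4\Lambda\theta/P,
$$
and let $Z_1=\{e^{2\pi ij/M}:j\in{\mathbb Z},\ |j|\le YP\}$. Then $\mu|Z_1|<\eta$. The {\em centres} are the points of $Z_1$ together with the points $e^{is_j/n}$, listed with repetition. For large $n$ their number is independent of $n$. Let $\widetilde\tau$ be $\eta$ divided by this number, and let $G_0(z)$ be the product of $\exp(-\widetilde\tau\Theta(\bar\xi z))$ over all centres $\xi$. Define
$$
\widetilde G=G\cdot(G_0G_2)^\#,\qquad\widetilde S=\Big(\prod_{\xi\in Z_1}\sigma_\mu(\bar\xi z)\Big)^\#,\qquad\widetilde\Gamma=\Gamma\cup\{N_1,\ldots,N_2\}.
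$$
For large $n$ the products $\zeta\xi$ with $\zeta\in Z$ and $\xi\in Z_1$ are distinct. They form the new set $\widetilde Z$. Parts 1 and 2 of Definition~\ref{conf} hold, and the new mass is less than $J\eta$.

Put $\Delta=m_1+\mu|Z_1|-m\in[0,3\eta]$ and $H_\eta=e^{-\eta\Theta}\sigma_\Delta$. All centres tend to $1$, so Lemma~\ref{lef} gives
\begin{equation}
\label{hlim}
\widetilde G\widetilde S\to hH_\eta^\#\quad\text{in }\Ar\qquad(n\to\infty).
\end{equation}
The function $G$ contains the factor $(e^{-\tau\Theta})^\#$ with $\tau>0$ fixed. So the same lemma gives
\begin{equation}
\label{etalim}
hH_\eta^\#\to h\quad\text{and}\quad uH_\eta^\#\to u\quad\text{in }\Ar\qquad(\eta\to0).
\end{equation}

From now on Section~\ref{tp} is used with $\lambda=\Lambda n$ and with $a$ equal to $2\theta/M$, $2Y/n$ or $\theta/2$. In each case $d=O(n^2)$. Call a quantity {\em negligible} if it is $O(n^Ce^{-\Lambda n})$ for some $C$. Thus $\sqrt\delta$ is negligible.

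\subsection{The first condition.}

Let $w_n$ be the Taylor polynomial of degree $N_0$ of $wG_1^\#/S$. Since $G_1^\#\to S$ locally uniformly in $\D$, we have $w_n\to w$. Let $F$ be the Taylor polynomial of degree $N_1-1$ of $w_n/G_1^\#$. It agrees with $w/S$ up to order $N_0$, so $[F]_k=0$ for $k\in\widetilde\Gamma$.

On $|z|=e^{1/(2n)}$ we have $|K_{e^{-1/n}}|\le5n$. Hence $|[w_n/G_1^\#]_k|\le C\exp(5mJn-k/(2n))$. As $T>10mJ$, the difference $F-w_n/G_1^\#$ is exponentially small in $C^1(\T)$. The $C^1$ norm of $G_1^\#$ is $O(n^2)$, and so
\begin{equation}
\label{FG}
FG_1^\#\to w\quad\text{in }C^1(\T).
\end{equation}

Apply Lemma~\ref{lhole} with $a=2\theta/M$ and $N=N_2$. For large $n$ we have $N_2+d+1\le24\Lambda Pn^2/\theta$, so $81a^2(N_2+d+1)\le7776\Lambda\theta/P\le\mu$ as required. Put
$$
U(z)=\prod_{\xi\in Z_1}U_0(\bar\xi z),\qquad\widetilde w=FU^\#\in H^\infty.
$$
Then $\widetilde w/\widetilde S$ agrees with $F$ up to order $N_2$. This gives the first condition in (\ref{con}).

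To find the limit of $\widetilde G\widetilde w$, write
$$
\widetilde G\widetilde w=G\cdot(G_0\Psi)^\#\cdot FG_1^\#,\qquad\Psi=G_2U/G_1.
$$
For $z\in\T$ let $D(z)$ be the distance to the nearest centre, and note that $1$ is a centre. By (\ref{der}) the logarithmic derivatives of $G_0$, $G_1$, $G_2$ and each $\sigma_\mu(\bar\xi z)$ are $O(D^{-2})$. The functions $R$ and $\partial R$ are negligible. The function $\partial\chi_a$ is $O(n^2)=O(x^{-2})$ for $|x|\le3a$ and is negligible elsewhere. It follows that $|U|\le2$ and $\partial U=O(D^{-2})$.

If $s\in I_2\cap[-Y,Y]$, then $z$ is within angle $a$ of some $\xi\in Z_1$. For this factor of $U$ both $1-\chi_a$ and $\partial\chi_a$ are negligible. Hence $U$ and $D^2\partial U$ are negligible at $z$. We use (\ref{e1}) at such points and (\ref{e2}) at all others, and obtain
$$
\Psi=O(1),\qquad\partial\Psi=O(D^{-2}).
$$
By (\ref{flat}) we have $G_0=O(D^2)$. So $G_0\Psi$ is Lipschitz on $\T$, uniformly in $n$. At each fixed $z\ne1$, the function $G_0\Psi$ and its derivative converge to $H_\eta$ and its derivative. Dominated convergence and (\ref{FG}) give
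\begin{equation}
\label{ulim}
\widetilde G\widetilde w\to uH_\eta^\#\quad\text{in }\W\qquad(n\to\infty).
\end{equation}

\subsection{The second condition.}

Let $q_n$ be the Laurent series at $0$ of $q/(G_0G_3)^\#$, truncated after the term of order $N_0$. Its frequencies lie in $[-N_0,N_0]$. Since $G_0G_3\to e^{-\eta\Theta}\sigma_{100J\eta}$ locally uniformly in $\D$, the polynomials $q_n$ have a limit $q_\eta$, and $q_\eta\to q$ as $\eta\to0$. Put
$$
\Phi=G\cdot(G_0G_3)^\#q_n,\qquad Q=(1-\chi_{2Y/n})^\#.
$$
Then $\Phi-Gq\in zH^\infty$. At each point of $\T$, either $1-Q$ is negligible or (\ref{e5}) applies to one factor of $G_3^\#$. Let $\phi$ be the part of the Fourier series of $\Phi(1-Q)$ with frequencies in $(-N_1,0]$. As $\Lambda>5J\gamma$, we obtain
\begin{equation}
\label{phi}
\|\phi\|_\infty=O(n^2e^{-5J\gamma n}).
\end{equation}

Take $\nu$ from Lemma~\ref{lrem} with $\ell=\lceil N_1/M\rceil$. By (\ref{P}) we have $\|\nu\|=O(e^{\gamma n})$. Put
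$$
\kappa(e^{ix})=\int{\mathcal F}_{\theta/2}(x-x')\,d\nu(x'),\qquad\Xi(z)=\phi(z)\kappa(z^M).
$$
The polynomial $\kappa$ has mean $1$, has no frequencies with $0<|j|\le\ell$, and has degree at most $18\Lambda n/\theta$. So $\Xi$ has the same coefficients as $\phi$ on $(-N_1,0]$ and has no frequencies below $-N_2$. The degree of $Q$ is at most $9J\Lambda n^2/2$, so for large $n$ the function $\Phi Q$ also has no frequencies below $-N_2$.

Let $\varpi$ be the Taylor polynomial of degree $N_2$ of $1/(GG_0^\#)$. For each fixed $c>0$, (\ref{small}) bounds this reciprocal by $e^{o(n)}$ on $|z|=e^{-c/n}$. Cauchy's estimate bounds the coefficients of $\varpi$ by $\exp(o(n)+cN_2/n)$. Since $c$ is arbitrary and $N_2=O(n^2)$,
\begin{equation}
\label{varpi}
\|\varpi\|_\infty\le e^{o(n)}.
\end{equation}
Define
\begin{equation}
\label{qt}
\widetilde q=\Big(\frac{G_3(1-\chi_{2Y/n})}{G_2}\Big)^\#q_n+\frac{\varpi\,\Xi}{G_2^\#}.
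\end{equation}
Then $\widetilde G\widetilde q=\Phi Q+GG_0^\#\varpi\,\Xi$, which differs from $\Phi Q+\Xi$ by an element of $zH^\infty$. Its coefficients therefore agree with those of $Gq$ on $(-N_1,0]$ and vanish below $-N_2$. This gives the second condition in (\ref{con}).

We claim that the second term of (\ref{qt}) tends to zero uniformly on $\T$. Suppose first that $|\arg z^M|\le\theta$, that is, $s\in I_1$. The same is then true at $\bar\zeta z$ for each $\zeta\in Z$, because $\zeta^M=1$. By (\ref{e3}), (\ref{phi}), (\ref{varpi}) and $\|\kappa\|_\infty=O(ne^{\gamma n})$, the term has modulus at most
$$
\exp\big((-5J+1+3J)\gamma n+o(n)\big)\to0.
$$
At all other points $|\kappa(z^M)|\le\delta\|\nu\|$, so $\Xi$ is negligible. By (\ref{e1}) the term has modulus at most $\exp((J(2m+5)-\Lambda)n+o(n))\to0$. This proves the claim.

In the first term of (\ref{qt}) the quotient has modulus at most $1$ for large $n$. This follows from (\ref{e4}) when $|s|\ge2Y$, and from (\ref{e1}) and Lemma~\ref{lcut} when $|s|\le2Y$. At each $z\ne1$ in $\T$ the quotient tends to $\sigma_{100J\eta}/\sigma_{m_1}$. Dominated convergence gives
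\begin{equation}
\label{vlim}
\widetilde q/\widetilde S\to\sigma_{100J\eta-\Delta}^\#\,q_\eta/S\quad\text{in }L^2(\T)\qquad(n\to\infty).
\end{equation}
For the same reason the right side tends to $q/S=v$ as $\eta\to0$.

\subsection{The return to polynomials.}

By (\ref{hlim}), (\ref{etalim}), (\ref{ulim}) and (\ref{vlim}) we can fix $\eta<\epsilon/J$, and then $n$, so that the new point is within $\epsilon/2$ of the old one. It remains to replace $\widetilde q$ and $\widetilde w$ by polynomials.

The function $\widetilde q$ is meromorphic near $\overline\D$ with no pole except at $0$. Truncate its Laurent series at a high positive order. The change is uniformly small on $\T$ and lies in $zH^\infty$, so (\ref{con}) is preserved.

The formula for $U_0$ shows that $|\widetilde w'(z)|\le C\dist(z,\widetilde Z)^{-2}$ in $\D$, where $C$ may now depend on $n$. For $z\in\T$ and $0<r<1$ we have $|\widetilde G(z)|\le C\dist(z,\widetilde Z)^2$ and $\dist(rz,\widetilde Z)\ge\dist(z,\widetilde Z)/2$. Dominated convergence gives $\widetilde G(z)\widetilde w(rz)\to\widetilde G\widetilde w$ in $\W$ as $r\uparrow1$. Taking Taylor polynomials of these dilations, we find polynomials $w^{(j)}$ with $\widetilde Gw^{(j)}\to\widetilde G\widetilde w$ in $\W$ and $w^{(j)}\to\widetilde w$ coefficientwise. Replace their coefficients of order at most $N_2$ by those of $\widetilde w$. This change tends to zero and restores (\ref{con}). Lemma~\ref{key} is proved. \bx

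\section{Solution of the retrieval problem}
\label{sol}

\noindent{\bf Proof of Theorem~\ref{t2}}\quad We may assume $\epsilon<1/2$. We first construct an initial configuration. If $u\in\W$ is orthogonal in $\W$ to all $z^k(1-z)^2$, then $(k+1)^2[u]_k$ is an affine function of $k$. It is constant because $\|u\|_*<\infty$. So the polynomials divisible by $(1-z)^2$ are dense in the orthogonal complement of $u_*=\sum(k+1)^{-2}z^k$. Choose an orthonormal basis $\{w_l\}$ of this complement consisting of such polynomials. The inclusion $\W\to H^2$ has squared Hilbert--Schmidt norm $\pi^2/6$. Hence
$$
\sum_{l\ge1}\|w_l\|_2^2=\frac{\pi^2}6-\frac{\|u_*\|_2^2}{\|u_*\|_*^2}=\frac{\pi^2}6-\frac{\pi^2}{15}=\frac{\pi^2}{10}.
$$
Put $b=(3/5-\epsilon)\pi^2/6$ and fix $L$ with ${\mathcal J}(w,\overline w)=\sum_{l\le L}\|w_l\|_2^2>b$.

Take $Z=\{1\}$, $\Gamma=\emptyset$, $G=e^{-\tau\Theta}$ and $S=\sigma_m$. By (\ref{der}) and the double zero of $w_l$, we have $Gw_l\to w_l$ in $\W$ as $\tau\to0$. As $m\to\infty$ each Taylor coefficient of $\sigma_m$ tends to zero. So the part of $\sigma_m\overline w_l$ with non-positive frequencies tends to zero in $L^2$. Hence for large $m$ there are polynomials $q_l$ with $q_l(0)=0$ and $q_l/S$ as close to $\overline w_l$ as we wish. They satisfy (\ref{con}). We obtain a configuration whose point has ${\mathcal J}>b$.

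For $h\in\Ar$ with $h(0)\ne0$ put
$$
{\mathcal M}(h)=\frac1{2\pi}\int\log|h(e^{ix})|\,dx-\log|h(0)|\ge0.
$$
This vanishes exactly when $h$ is outer, and at the point of a configuration it equals the mass. It is upper semicontinuous, since $\int\log|h|=\inf_{c>0}\int\log(|h|+c)$.

Let ${\mathcal B}_0\subset{\mathcal X}$ be a closed ball about the initial point on which ${\mathcal J}>b$ and $h(0)\ne0$. By Lemma~\ref{key} and upper semicontinuity we can choose closed balls ${\mathcal B}_0\supset{\mathcal B}_1\supset\cdots$ with positive radii tending to zero, centred at points of configurations with $\Gamma_0\subseteq\Gamma_1\subseteq\cdots$, such that ${\mathcal M}<1/j$ on ${\mathcal B}_j$ for $j\ge1$. Let $(h,u,v)$ be their common point and put $\Gamma=\bigcup\Gamma_j$.

The function $h\in\Ar$ is outer and has real coefficients. Each equation in (\ref{disj}) holds at all but finitely many of the centres, and its left side is continuous on ${\mathcal B}_0$. So it holds in the limit. Lemma~\ref{ldual} gives ${\mathcal E}(t)\ge b/3=(3/5-\epsilon)\pi^2/18$ for every window. \bx

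\medskip
\noindent{\bf Proof of Corollary~\ref{c1}}\quad If $I(\rho)=\infty$, then (\ref{unif}) shows that $R_tu\to u$ as $n\to\infty$ for every $u\in H^2$. Each $R_tu$ lies in the stated span.

If $I(\rho)<\infty$, take $h,u_l,v_l,\Gamma$ from the preceding proof. Let ${\mathcal N}$ be the closed span of $\{z^kh:k\ge0,\ k\notin\Gamma\}$. For some $l$ we have $(u_l,v_l)\ne0$, so $u_l\notin{\mathcal N}$. Let $u\ne0$ be the component of $u_l$ orthogonal to ${\mathcal N}$. For $k\in\Gamma$ the continuous functional $\varphi\mapsto[\varphi/h]_k$ vanishes on ${\mathcal N}$ and at $u_l$, and hence at $u$. So $[u/h]_k\ne0$ implies $z^kh\in{\mathcal N}$, and $u$ is orthogonal to all such vectors. \bx

\section{An example}
\label{ex}

Let $h=1+z$, as in \cite{ht}. For the rectangular window, with $t_k=1$ for $k<n$ and $t_k=0$ otherwise, we have $R_tz^i=z^i\pm z^n$ when $i<n$ and $R_tz^i=0$ when $i\ge n$. By (\ref{err}),
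$$
{\mathcal E}(t)=\pi^2/18=\E[\|\bfg\|^2]\qquad\text{for every }n.
$$
The proximate function in \cite[Section 11]{ht} avoids this error by replacing $\omega_{n-1}+\omega_n$ with $\omega_{n-1}$ in the last retained coefficient. That value cannot be obtained as a linear combination of finitely many outputs.

The triangular window $t_k=\max(0,1-k/n)$ uses only $f_0,\ldots,f_{n-1}$. It gives $\|R_tz^i-z^i\|_2^2=(i^2+n-i)/n^2$ for $i<n$. Therefore
$$
{\mathcal E}(t)\sim\frac{2+\pi^2/6}{3n}.
$$
For large $n$ this is within a factor $4$ of the lower bound in Theorem~\ref{t1}.

\section{Conclusions and future research}

For the minimum-phase systems (\ref{sys}), the eigenvector expansion in \cite{ht} can be replaced by a windowed Fourier series throughout the class $\Ar$ if and only if $I(\rho)=\infty$. The obstruction comes from keeping the filter fixed. If the optimal filter is recomputed for $f_0,\ldots,f_{n-1}$, as in \cite[Section 10]{ht}, the error tends to zero for every outer $h$, because the functions $z^kh$ span a dense subspace of $H^2$.

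The threshold on $\rho$ is sharp, but we do not claim that the constant $3/5$ is. It arises because our functions $u_l$ vanish at one point of $\T$. It remains open whether $3/5$ can be replaced by $1$, and whether the function $h$ in Theorem~\ref{t2} can be chosen with only one zero on $\T$.

\begin{thebibliography}{99}

\bibitem{bbb} A. Baranov, Y. Belov and A. Borichev, Hereditary completeness for systems of exponentials and reproducing kernels, {\em Adv. Math.} 235 (2013), 525--554.

\bibitem{blo} P. Bloomfield, On series representations for linear predictors, {\em Ann. Probab.} 13 (1985), 226--233.

\bibitem{car} L. Carleson, Sets of uniqueness for functions regular in the unit circle, {\em Acta Math.} 87 (1952), 325--345.

\bibitem{efk} O. El-Fallah, E. Fricain, K. Kellay, J. Mashreghi and T. Ransford, Constructive approximation in de Branges--Rovnyak spaces, {\em Constr. Approx.} 44 (2016), 269--281.

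\bibitem{ht} P. Howlett and A. Torokhti, An optimal linear filter for estimation of random functions in Hilbert space, arXiv:2008.12485 (2020).

\bibitem{hkw} M. L. Huang, R. A. Kerman and Y. Weit, Abel summability of the autoregressive series for the best linear least squares predictors, {\em Illinois J. Math.} 41 (1997), no.~4.

\bibitem{kss} I. Klebanov, B. Sprungk and T. J. Sullivan, The linear conditional expectation in Hilbert space, arXiv:2008.12070 (2020).

\bibitem{mpr} J. Mashreghi, P.-O. Paris\'e and T. Ransford, Power-series summability methods in de Branges--Rovnyak spaces, arXiv:2103.06631 (2021).

\bibitem{ran} T. Ransford, A pathological de Branges--Rovnyak space, arXiv:2606.09807 (2026).

\bibitem{rud} W. Rudin, {\em Real and Complex Analysis}, 3rd edition, McGraw--Hill, 1987.

\end{thebibliography}

\end{document}
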